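\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\KK{\mathcal{K}}
\def\NN{\mathcal{N}}
\def\OO{\mathcal{O}}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{One neuron at a time: an elementary proof that neural networks
approximate small-gain Lyapunov functions without the curse of dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Gr\"une's theorem that, under a
small-gain condition, polynomially many neurons in the state dimension suffice
to approximate a Lyapunov function. The main step is an induction in which each
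neuron produces one power of a linear form by Taylor's formula. No
approximation theorem is quoted, and the resulting constant is explicit.
\end{abstract}

\section{Introduction}

A Lyapunov function that is computed numerically must also be stored, and on a
grid in $\R^n$ the cost of this is exponential in $n$. \citet[Theorem
5.2]{Gru20} showed that a neural network does much better if, in suitable linear
coordinates, the system consists of subsystems of dimension at most $d$ that obey
a small-gain condition. Accuracy $\eps$ is then reached with
$\OO(nd+n^{d+1}\eps^{-d})$ neurons, for every smooth nonpolynomial activation
function $\sigma$. An extended account is \citet{Gru21}.

Both papers take a Lyapunov function in sum form from \citet{DIW11} and apply the
approximation theorem of \citet[Theorem 2.1]{Mha96} to each summand, following
\citet{PMRML17}. Nearly all of the work lies in this last theorem. Its proof
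approximates by polynomials and then realizes all monomials at once as
multivariate divided differences of neurons with a common bias. This requires a
point at which no derivative of $\sigma$ vanishes, which is supplied by the Baire
category theorem of \citet{CS54}. The proof of \citet[Theorem 6.8]{Pin99}, the
shortest we know, uses univariate differences. It needs the same point, and it
quotes the multivariate Jackson theorem.

In this paper we add the neurons one at a time. A single neuron with a small
weight equals a multiple of $(w\cdot y)^k$, up to a negligible remainder and a
polynomial of lower degree. Divided differences serve to cancel this polynomial.
We observe that it need not be cancelled, because by induction the earlier
neurons can absorb it. Each neuron may therefore have its own bias, and both the
divided differences and the category argument disappear. What remains is to
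replace the summands of the Lyapunov function by polynomials, and one average
against a positive kernel does this.

The induction, which we have not seen elsewhere, is our contribution. The
architecture and the idea of treating the summands separately are Gr\"une's, the
sum construction is that of \citet{DIW11}, and the passage through polynomials is
Mhaskar's. Powers of linear forms are also used by Pinkus. The kernel and its
estimate are due to Fej\'er and Korovkin, see \citet[Chapter 1]{Riv81}, and its
product form is standard, see, e.g., \citet{LS21}. Everything we need from these
sources is proved below.

\section{Problem Formulation}

Let $f:\R^n\to\R^n$ be Lipschitz with $f(0)=0$. A \emph{Lyapunov function} for
\begin{equation}\label{eq:sys} \dot x=f(x) \end{equation}
is a $C^1$-function $V:\R^n\to\R$ that is positive definite and radially
unbounded and satisfies $DV(x)f(x)<0$ for $x\neq0$. Given a compact set
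$K\subset\R^n$, we ask how many neurons suffice to approximate some Lyapunov
function in the norm $\|g\|_{\infty,K}=\max_{x\in K}|g(x)|$. The Lyapunov
function has to be chosen before the accuracy.

\section{Small-gain conditions and sums of Lyapunov functions}

Write $x=(z_1,\ldots,z_s)$ and $f=(f_1,\ldots,f_s)$ in blocks of dimensions
$d_1,\ldots,d_s$. Suppose that there are positive definite, radially unbounded
$C^1$-functions $V_i:\R^{d_i}\to\R$ with
\begin{equation}\label{eq:iss}
 DV_i(z_i)f_i(x)\le-\alpha_i(V_i(z_i))+\sum_{j\ne i}\gamma_{ij}(V_j(z_j))
 \qquad\text{for all }x\in\R^n.
\end{equation}
Here $\alpha_i$ and $\gamma_{ij}$ belong to $\KK_\infty$, the class of increasing
homeomorphisms of $[0,\infty)$. For $r\in[0,\infty)^s$ put
$\Gamma(r)_i=\sum_{j\neq i}\gamma_{ij}(r_j)$ and $A(r)_i=\alpha_i(r_i)$.

\begin{definition}\label{def:sg}
The \emph{small-gain condition} holds if, in addition to \eqref{eq:iss}, there
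are bounded, continuous, positive definite functions $\eta_i$ on $[0,\infty)$
with $\int_0^\infty\eta_i(\alpha_i(\tau))\,d\tau=\infty$ such that
$\eta(r)=(\eta_1(r_1),\ldots,\eta_s(r_s))$ satisfies\footnote{\citet{Gru20}
prints $\alpha_i(z_i)$ for $\alpha_i(V_i(z_i))$ and $A$ for $A^{-1}$. These are
misprints. The first expression is undefined, and with $A$ the sum construction
used there fails. For example, the stable system $\dot z_1=-z_1+4z_2$,
$\dot z_2=-z_2$ would qualify with $V_i=z_i^2$, $\alpha_i(\tau)=\tau/32$,
$\gamma_{ij}(\tau)=16\tau$ and $\eta_i(\tau)=\min\{\tau,1\}$, but
\eqref{eq:sum} then gives $DV(x)f(x)=1/8$ at $x=(1,1)$.}
\[ \eta(r)\cdot\Gamma(A^{-1}(r))<\eta(r)\cdot r
   \qquad\text{for all }r\in[0,\infty)^s\setminus\{0\}. \]
\end{definition}

\begin{lemma}[\citealp{DIW11}]\label{lem:sg}
Under the small-gain condition, \eqref{eq:sys} has the Lyapunov function
\begin{equation}\label{eq:sum}
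 V(x)=\sum_{i=1}^s\widehat V_i(z_i),\qquad
 \widehat V_i(z_i)=\int_0^{V_i(z_i)}\eta_i(\alpha_i(\tau))\,d\tau .
\end{equation}
\end{lemma}

\begin{proof}
Each $\widehat V_i$ is the composition of $V_i$ with a $C^1$-function of class
$\KK_\infty$. Hence $V$ is $C^1$, positive definite and radially unbounded. For
$x\ne0$ the vector with entries $r_i=\alpha_i(V_i(z_i))$ is nonzero, and
\eqref{eq:iss} gives
\[ DV(x)f(x)=\sum_{i=1}^s\eta_i(r_i)\,DV_i(z_i)f_i(x)
   \le\eta(r)\cdot\big(\Gamma(A^{-1}(r))-r\big)<0. \qedhere \]
\end{proof}

\section{Deep neural networks and polynomials}

From now on we fix $d\in\N$ (the $d_{\max}$ of \citealp{Gru20}) and a function
$\sigma\in C^\infty(\R)$ that is not a polynomial. Gr\"une's network has two
hidden layers. The lower one has $nd$ neurons with the identity as activation.
They compute $n$ vectors $B_ix+\beta_i\in\R^d$. The upper one has $n$ sublayers
of $M$ neurons with activation $\sigma$, and the $i$-th sublayer reads only the
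$i$-th vector. The output is
\begin{equation}\label{eq:net}
 W(x;\theta)=c+\sum_{i=1}^n\sum_{k=1}^M
   a^i_k\,\sigma\big(w^i_k\cdot(B_ix+\beta_i)+b^i_k\big),
\end{equation}
where $\theta$ comprises all weights and biases. There are $N=nd+nM$ neurons.

To study one sublayer, let $Q=[-1,1]^d$ and let $\NN_M$ be the closure in $C(Q)$
of the set of functions
\[ y\mapsto c+\sum_{k=1}^M a_k\,\sigma(w_k\cdot y+b_k). \]
Thus $\NN_0$ consists of the constants, and adding a term $a\,\sigma(w\cdot y+b)$
to an element of $\NN_{M}$ gives an element of $\NN_{M+1}$. In particular,
$\NN_M\subset\NN_{M+1}$.

\begin{lemma}\label{lem:poly}
Every polynomial on $\R^d$ of total degree at most $q$ belongs to $\NN_M$ for
$M=\binom{q+d}{d}-1$.
\end{lemma}

\begin{proof}
The powers $(w\cdot y)^k$, $w\in\R^d$, span the homogeneous polynomials of degree
$k$. Indeed, if a linear functional $\ell$ annihilates them, then
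$\sum_{|\nu|=k}\frac{k!}{\nu!}\ell(y^\nu)w^\nu=0$ for all $w$, so all
$\ell(y^\nu)$ vanish. Hence the polynomials of degree at most $q$ have a basis
$u_0=1,u_1,\ldots,u_M$ of such powers, listed by nondecreasing degree. We show by
induction that
\[ E_j:=\operatorname{span}\{u_0,\ldots,u_j\}\subset\NN_j . \]

This is clear for $j=0$. Let $j\ge1$ and $u_j=(w\cdot y)^k$. As $\sigma$ is not a
polynomial, there is $b\in\R$ with $\kappa:=\sigma^{(k)}(b)/k!\neq0$. By Taylor's
formula, uniformly on $Q$ as $h\to0$,
\[ \sigma(hw\cdot y+b)=P_h(y)+\kappa h^k u_j(y)+\OO(h^{k+1}), \]
where $P_h$ has degree less than $k$ and so lies in $E_{j-1}$. For
$p\in E_{j-1}$ and $a\in\R$, putting $a_h=a/(\kappa h^k)$, we obtain the uniform
limit
\[ p+au_j=\lim_{h\to0}\big[\,(p-a_hP_h)+a_h\,\sigma(hw\cdot y+b)\,\big]. \]
For each $h\ne0$ we have $p-a_hP_h\in E_{j-1}\subset\NN_{j-1}$, so the square
bracket lies in $\NN_j$. Since $\NN_j$ is closed, $p+au_j\in\NN_j$.
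\end{proof}

\section{Results}

\subsection{The case of a single subsystem}

For $g\in C^1(Q)$ we write $|g|_1=\sum_{j=1}^d\|\partial_jg\|_{\infty,Q}$.

\begin{proposition}\label{prop:one}
Let $|g|_1\le L$ and $\eps>0$. Then there is $p\in\NN_M$,
$M=\lfloor(e\pi L/\eps)^d\rfloor$, with $\|p-g\|_{\infty,Q}\le\eps$.
\end{proposition}

\begin{proof}
Put $m=\lfloor\pi L/\eps\rfloor$ and $\delta=\pi/(m+1)$, so that
$L\delta\le\eps$. If $m=0$, the constant $p=g(0)$ will do. Otherwise let
$v_k=\sin k\delta$, $S=\sum_{k=1}^mv_k^2$ and
\[ \rho(t)=\frac1{2\pi S}\Big|\sum_{k=1}^m v_ke^{\mathrm ikt}\Big|^2
          =\frac1{2\pi S}\sum_{k,l=1}^m v_kv_l\cos\big((k-l)t\big). \]
This is a probability density on $[-\pi,\pi]$. From $v_0=v_{m+1}=0$ and
$v_{k-1}+v_{k+1}=2v_k\cos\delta$ we get
$\int\rho(t)\cos t\,dt=\frac1{2S}\sum_{k=1}^m v_k(v_{k-1}+v_{k+1})=\cos\delta$.
Since $|\cos(\psi+t)-\cos\psi|^2\le|e^{\mathrm it}-1|^2=2-2\cos t$, the
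Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:mom}
 \int_{-\pi}^{\pi}|\cos(\psi+t)-\cos\psi|\,\rho(t)\,dt
 \le\sqrt{2-2\cos\delta}\le\delta\qquad\text{for all }\psi\in\R .
\end{equation}

Let the cosine act on vectors componentwise, and for $\varphi\in\R^d$ define
\[ G(\varphi)=\int_{[-\pi,\pi]^d}g(\cos(\varphi+t))\prod_{j=1}^d\rho(t_j)\,dt
            =\int_{[-\pi,\pi]^d}g(\cos t)\prod_{j=1}^d\rho(t_j-\varphi_j)\,dt. \]
The first integral, together with \eqref{eq:mom} and
$|g(y)-g(y')|\le\sum_j\|\partial_jg\|_{\infty,Q}|y_j-y_j'|$, shows that
$|G(\varphi)-g(\cos\varphi)|\le L\delta\le\eps$.

In the second integral, $\rho(t_j-\varphi_j)$ is a linear combination of the
functions $\cos kt_j\cos k\varphi_j+\sin kt_j\sin k\varphi_j$ with $0\le k<m$.
The sine terms integrate to zero, because $g(\cos t)$ is even in each $t_j$.
Moreover, $\cos k\varphi_j$ is a polynomial of degree $k$ in $\cos\varphi_j$.
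Thus $G(\varphi)=p(\cos\varphi)$ for a polynomial $p$ of total degree at most
$d(m-1)$, and $\|p-g\|_{\infty,Q}\le\eps$. Finally, Lemma \ref{lem:poly} gives
$p\in\NN_M$, since $\binom{dm}{d}\le(dm)^d/d!\le(em)^d\le(e\pi L/\eps)^d$.
\end{proof}

\subsection{The case of many unknown subsystems}

As in \citet{Gru20}, let $F_2^{d}$ be the family of all Lipschitz vector fields
$f$, in any dimension $n$, for which there is an invertible $T\in\R^{n\times n}$
such that $\tilde f(z)=Tf(T^{-1}z)$ satisfies the small-gain condition with all
$d_i\le d$. The architecture \eqref{eq:net} depends neither on $T$ nor on the
decomposition. The following is Gr\"une's theorem with an explicit constant.

\begin{theorem}\label{thm:main}
Let $K\subset\R^n$ be compact and let $f:\R^n\to\R^n$ belong to $F_2^d$. Then
\eqref{eq:sys} has a Lyapunov function $V_f$ such that, for every nonpolynomial
$\sigma\in C^\infty(\R)$ and every $\eps>0$, the network \eqref{eq:net} with
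$M=\lfloor(e\pi n/\eps)^d\rfloor$ achieves
$\inf_\theta\|W(\cdot\,;\theta)-V_f\|_{\infty,K}\le\eps$. Its number of neurons
is
\[ N\le nd+(e\pi)^d\,n^{d+1}\eps^{-d}. \]
\end{theorem}

\begin{proof}
Let $\widetilde V(z)=\sum_{i=1}^s\widehat V_i(z_i)$ be the Lyapunov function for
$\tilde f$ from Lemma \ref{lem:sg}. Then $V(x)=\widetilde V(Tx)$ is one for $f$,
because $T$ is invertible and $DV(x)f(x)=D\widetilde V(Tx)\tilde f(Tx)$.

Choose $R>0$ with $TK\subset[-R,R]^n$. Let $B_i\in\R^{d\times n}$ be the $i$-th
block of rows of $T/R$, followed by $d-d_i$ zero rows, and let
$g_i(y)=\widehat V_i(Ry_1,\ldots,Ry_{d_i})$. Then
\[ V(x)=\sum_{i=1}^sg_i(B_ix),\qquad B_iK\subset Q,\qquad s\le n . \]
Put $L=\max_i|g_i|_1>0$ and $V_f=V/L$. By Proposition \ref{prop:one}, each
$g_i/L$ is within $\eps/n$ of some $p_i\in\NN_M$ on $Q$. Hence
$\sum_ip_i(B_ix)$ is within $\eps$ of $V_f$ on $K$. By the definition of $\NN_M$,
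this sum is a uniform limit on $K$ of outputs \eqref{eq:net}, with all
$\beta_i=0$ and with $a_k^i=0$ for $i>s$.
\end{proof}

\section{Discussion}

We comment on the scope of the theorem and on its relation to earlier proofs.

\begin{enumerate}[(i)]
\item A bound that is uniform in $f$ needs a normalization, since positive
multiples of a Lyapunov function are Lyapunov functions. Our argument gains
nothing from this freedom. Without the division by $L$, it approximates $V$
itself with $M=\lfloor(e\pi Ln/\eps)^d\rfloor$. Gr\"une scales the $\widehat V_i$
so that the maximum norms of their partial derivatives sum to at most one. If
this is done on the cubes $[-R,R]^{d_i}$, then $L\le R$ and the constant becomes
$(e\pi R)^d$. Under the assumptions $K\subset[-C,C]^n$ and $\|T\|_\infty\le c$ of
\citet{Gru21}, one can take $R=cC$.

\item The small-gain condition enters only through the existence of a Lyapunov
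function $\sum_i\widehat V_i(z_i)$ with $C^1$ summands. The proof therefore also
gives Theorem 5.2 of \citet{Gru21}, which takes this as its hypothesis. For $T=I$
and known subsystems, the factor $1/R$ can be moved into the weights $w_k^i$ and
the lower layer can be omitted. This gives Proposition 5.1 of both papers.

\item The count in Lemma \ref{lem:poly} is known, up to our treatment of the
constant term. \citet[Corollary 1]{PMRML17} derive it from Mhaskar's proof, and
\citet{Cho20} approaches it by generalized Wronskians and Vandermonde matrices.
The simplification here is an exchange of quantifiers. Mhaskar and Pinkus use one
$b$ with $\sigma^{(k)}(b)\ne0$ for all $k$. We use, for each $k$, some $b$ with
$\sigma^{(k)}(b)\ne0$, which merely restates that $\sigma$ is not a polynomial.

\item Mhaskar's theorem also gives better rates for functions of arbitrary higher
smoothness, which a positive kernel cannot match. This is not needed here,
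because the summands in \eqref{eq:sum} are only known to be $C^1$. As with
divided differences, the output weights in our construction become large as
$h\to0$. Like the original theorem, Theorem \ref{thm:main} bounds the number of
neurons and not the size of the weights.
\end{enumerate}

\section{Conclusion}

Gr\"une's polynomial bound follows from the chain rule, one average against a
positive kernel, and an induction based on Taylor's formula. The argument covers
the same systems, architecture and activation functions as the original one. It
yields the constant $(e\pi)^d$, which does not depend on $f$, $K$ or $\sigma$.

\end{document}
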